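\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\Pz}{\mathbb P_0}
\newcommand{\N}{\mathrm N}
\newcommand{\Law}{\mathcal L}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Sharp posterior asymptotics for the Gini--Simpson index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Credible intervals for species diversity are usually justified by a normal
approximation to the posterior. For the Gini--Simpson index, Bissiri, Corradin
and Ongaro obtained a normal limit under six prior models, for a fixed population
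with finitely many species. We determine the exact order of the approximation
error for every non-uniform population $p$, finite or infinite, and every sample
size $n$. Under the dynamic Dirichlet prior, its mixtures, and the Dirichlet and
Poisson--Dirichlet processes, the expected error in total variation and in
Kolmogorov distance is bounded above and below by constant multiples of
$\min\{1,(nV_0)^{-1/2}\}$, where $V_0=\sum p_j^3-(\sum p_j^2)^2$. Along any
sequence of populations, credible intervals are calibrated if and only if
$nV_0\to\infty$. We identify the limits when $nV_0$ stays bounded, which also
corrects the chi-squared limit previously stated for equiprobable species.
Mixtures of conventional symmetric Dirichlet priors behave differently. Under a
weak condition on the richness prior, they are calibrated at an infinite
population if and only if its ranked frequencies satisfy $j^2p_j\to0$.

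\medskip\noindent\textbf{Keywords:} Gini--Simpson index, Bernstein--von Mises
theorem, Species sampling, Credible intervals, Stein's method
\end{abstract}

\section{Introduction}

Ecological, genetic and linguistic populations often consist of a few common
species and a long list of rare ones, many of which are absent from the sample.
A standard summary of their diversity is the Gini--Simpson index
\citep{Gin12,Sim49},
\[
S=1-\sum_j P_j^2 ,
\]
where $P_j$ is the frequency of species $j$. A Bayesian analysis puts a prior on
the frequencies and reports posterior quantiles of $S$. It is therefore useful
to know for which populations these quantiles are valid confidence bounds, and
how large the sample has to be.

\citet{BCO26} study six priors: the symmetric Dirichlet (SD), the dynamic
Dirichlet (DD), their mixtures over the number of species (SDM and DDM), the
Dirichlet process (DP) and the Poisson--Dirichlet process (PD). Their main
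asymptotic result, the proposition in their Section~5, concerns a fixed
population $p$ with finitely many species. If $p$ is not uniform, all six
posteriors, centered at the plug-in estimator and scaled by $\sqrt n$, converge
weakly to $\N(0,4V_0)$, where $V_0=\sum p_j^3-(\sum p_j^2)^2$. For uniform $p$ a
common chi-squared limit is stated. No rate is given, and populations with
infinite or growing richness are not covered.

Other work reaches beyond fixed finite populations. \citet{Lo83} and
\citet{FV22} prove Bernstein--von Mises theorems for linear functionals under the
DP and PD priors. For these two priors and a fixed population, a weak limit for
$S$ can be deduced from their results by linearization. \citet{BG09} treat
R\'enyi entropies under priors on $k$ cells, with conditions that require
$k^3=o(n\min_{j\le k}p_j)$. \citet{CR15} show that posteriors of quadratic
functionals can be biased in high dimension. \citet{Ros26} uses Stein's method
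to obtain upper bounds in the bounded Lipschitz metric for such functionals, in
white noise and histogram models. For the SDM prior, \citet{DLP13} study
consistency. On the frequentist side, \citet{GZ18} show that $nV_0\to\infty$
suffices for asymptotic normality of the plug-in estimator, and \citet{YM26}
bound the corresponding error by a multiple of $(nV_0)^{-1/4}$. We are not aware
of matching bounds for the posterior of $S$, or of a necessary and sufficient
condition for its calibration. Our contributions are the following.

\begin{itemize}
\item[(a)] For a class of priors containing all the above except the SDM, the
error of the normal approximation has exact order $\min\{1,(nV_0)^{-1/2}\}$. Both
bounds hold for each non-uniform population and each sample size, with constants
that depend on neither. Calibration holds if and only if $nV_0\to\infty$
(Proposition~\ref{p:main}).
\item[(b)] We find the limits of the posterior at scale $1/n$ when $nV_0$ is
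bounded. They depend on the prior. In particular, the equiprobable case of the
result of \citet{BCO26} does not hold as stated, and we give its correct form
(Proposition~\ref{p:deg} and Corollary~\ref{c:unif}).
\item[(c)] For the SDM prior we obtain the exact order of the error at every
fixed infinite population. The condition $j^2p_j\to0$ is necessary for
calibration under every richness prior, and sufficient under the usual ones
(Proposition~\ref{p:sdm}).
\end{itemize}

Section~\ref{s:prior} puts the priors in a common form. Section~\ref{s:post}
gives an exact identity for the posterior and a finite-sample bound for all six
models. Section~\ref{s:asy} contains the main results, Section~\ref{s:ex} applies
them to two families of populations, and Section~\ref{s:disc} closes with a
discussion. Proofs are in the appendix.

\section{Prior models}\label{s:prior}

We use the two-parameter species sampling model $\mathrm{TP}(\sigma,\vartheta)$
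\citep[Chapter~3]{Pit06}. For $0\le\sigma<1$ and $\vartheta>-\sigma$ it is the
Poisson--Dirichlet process. For $\sigma<0$ and $\vartheta=k|\sigma|$, with $k$ a
positive integer, it is the Dirichlet distribution on $k$ species with all
parameters equal to $|\sigma|$. Each of the six priors is a TP model or a mixture
of such models, as Table~\ref{t:models} shows.

\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
 & SD & SDM & DD & DDM & DP & PD\\ \hline
$\sigma$ & $-\theta$ & $-\theta$ & $-\theta/k$ & $-\theta/K$ & $0$ & $\sigma$\\
$\vartheta$ & $k\theta$ & $K\theta$ & $\theta$ & $\theta$ & $\theta$ & $\theta$
\end{tabular}
\caption{The six priors. The richness $k$ is fixed, while $K$ has an arbitrary
prior $\pi$.}\label{t:models}
\end{table}

For $B\ge1$, call a prior \emph{$B$-bounded} if it is a mixture of TP models whose
parameters satisfy
\begin{equation}\label{e:B}
\sigma\le 1-1/B,\qquad \vartheta\le B .
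\end{equation}
Since $\vartheta\ge-\sigma$, this also gives $\sigma\ge-B$ and $|\vartheta|\le B$.
The DD, DDM and DP priors are $B$-bounded with $B=\max\{1,\theta\}$, whatever $k$
and $\pi$ are. The PD prior is $B$-bounded for some $B$ depending on
$(\sigma,\theta)$, and the SD prior for $B=\max\{1,k\theta\}$. The SDM prior is not
$B$-bounded when $\pi$ has unbounded support.

\section{Posterior inference for the Gini--Simpson index}\label{s:post}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of
$\ell^2$, and take products of sequences coordinatewise. For a probability vector
$w$ and bounded sequences $x,y$, let
$\Cov_w(x,y)=\ip{xy}{w}-\ip xw\ip yw$ and $\Var_w(x)=\Cov_w(x,x)$. Set
\[
H(w)=\|w\|^2,\qquad V(w)=\Var_w(w)=\sum_jw_j^3-H(w)^2 .
\]
Thus $S=1-H(P)$, and $V(w)=0$ exactly when $w$ is uniform on its support.

Consider a sample of size $n\ge2$ with $k_n$ distinct species and counts $n_j$.
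Let $u_j=n_j/n$, so that $u_j=0$ for unseen species, and put
\[
\tilde H_n=H(u),\qquad \hat H_n=\sum_j\frac{n_j(n_j-1)}{n(n-1)},\qquad V_n=V(u).
\]
The plug-in and unbiased estimators of the index are $\tilde S_n=1-\tilde H_n$ and
$\hat S_n=1-\hat H_n$. They satisfy $0\le\hat S_n-\tilde S_n\le1/n$. We denote by
$\Pi_n$ the posterior, by $\Law_n$ the posterior law of $S$, and by $\pi_n$ the
posterior law of $(\sigma,\vartheta)$, or of $K$. In this section $\E$ is posterior
expectation.

Under a TP prior put $A=n+\vartheta$, and note that $A>n-1\ge n/2$. The next
observation belongs to the observed species $j$ with probability $(n_j-\sigma)/A$,
and to a new species with probability $(\vartheta+k_n\sigma)/A$. The frequencies of
the observed species and the total unseen mass have the Dirichlet posterior with
parameters $n_j-\sigma$ and $\vartheta+k_n\sigma$, where a zero parameter means zero
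mass \citep[Corollary~20]{Pit96}. The posterior means in Section~4 of
\citet{BCO26} can be written as
\begin{equation}\label{e:mean}
\E S-\hat S_n=\frac{2n+\vartheta}{A(A+1)}
\big\{(1+\vartheta)\hat H_n-(1-\sigma)\big\},
\end{equation}
and the fraction lies between $1/A$ and $2/A$. The next result describes the
fluctuations around this mean exactly.

\begin{proposition}\label{p:kernel}
Under a $\mathrm{TP}(\sigma,\vartheta)$ prior, write $H=H(P)$ and
\[
\tau=\frac{2}{A+1}\Big\{V(P)+\frac nA\Cov_P(u,P)\Big\}.
\]
For every $f\in C^1[0,1]$ and every sequence $z$ that vanishes on the unseen
species,
\begin{align}
\E\big[(H-\E H)f(H)\big]&=\E\big[\tau f'(H)\big],\label{e:k1}\\
\E\big[(\ip zP-\E\ip zP)f(H)\big]&=\frac2A\,\E\big[\Cov_P(z,P)f'(H)\big].\label{e:k2}
\end{align}
\end{proposition}

Identity \eqref{e:k1} says that $\tau$ is a Stein kernel for $H$, and hence for
$S$. It comes from the known integration by parts formula for the Dirichlet
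distribution \citep[see][]{GRR17}. The use of such kernels to bound total
variation distances is standard \citep{NP09}. Here it gives a bound that holds
sample by sample, with no assumption on the population.

\begin{proposition}\label{p:finite}
Let the prior be a mixture of TP models with $\sigma\ge-B$, as all six priors are
for a suitable $B$. There is a constant $C$, depending only on $B$, such that for
every sample with $V_n>0$,
\[
\dTV\Big(\Law_n,\N\big(\hat S_n,4V_n/n\big)\Big)\le
C\,\E_{\pi_n}\bigg[1\wedge\frac{1+|\vartheta|\tilde H_n}{\sqrt{nV_n}}\bigg].
\]
The same holds with $\tilde S_n$ in place of $\hat S_n$.
\end{proposition}

\section{Posterior asymptotics}\label{s:asy}

Now let the observations be i.i.d.\ from a population $p_1\ge p_2\ge\cdots$ with
$k_0\le\infty$ species. We write $\Pz$ and $\E_0$ for sampling probability and
expectation, and set $H_0=H(p)$, $S_0=1-H_0$ and $V_0=V(p)$. We always assume that
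the prior gives positive probability to having at least $n\wedge k_0$ species, so
that the posterior is defined. The Kolmogorov distance is denoted by $\dK$, and
$x_n\asymp y_n$ means that $x_n/y_n$ is eventually bounded away from zero and
infinity.

We say that the posterior is \emph{calibrated} if $U_n=\Pi_n(S\le S_0)$ converges
in distribution to the uniform law on $(0,1)$. Equivalently, for each
$\alpha\in(0,1)$, the posterior $\alpha$-quantile exceeds $S_0$ with
$\Pz$-probability tending to $\alpha$.

\subsection{Exact order of the normal approximation}

The following is our main result.

\begin{proposition}\label{p:main}
Fix $B\ge1$.
\begin{itemize}
\item[(i)] There are constants $0<c<C<\infty$, depending only on $B$, such that
for every $B$-bounded prior, every $n\ge2$ and every population with $V_0>0$,
\[
c\Big(1\wedge\frac1{\sqrt{nV_0}}\Big)\le \E_0\,\dK(\Law_n,\mathcal G_n)
\le \E_0\,\dTV(\Law_n,\mathcal G_n)\le C\Big(1\wedge\frac1{\sqrt{nV_0}}\Big),
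\]
where $\mathcal G_n=\N(\hat S_n,4V_0/n)$.
\item[(ii)] Let the population and the $B$-bounded prior depend on $n$ in any way.
The posterior is calibrated if and only if $nV_0\to\infty$.
\end{itemize}
\end{proposition}

The number of species, the smallest frequency and the decay of the tail thus
matter only through $V_0$. The lower bound holds at each population, for the
following reason. With $\gamma=\sum_jp_j(p_j-H_0)^3/V_0$, the error has three
components of order $(nV_0)^{-1/2}$. The skewness has coefficient $5\gamma+3H_0$.
The sampling fluctuation of the variance has coefficient at least
$|3\gamma+2H_0|$. The bias has coefficient $1-\sigma-(1+\vartheta)H_0$. The first two
are both small only if $H_0$ is small, and then the third is not.

\subsection{Limits below the threshold}

Write $\chi^2_d(\Lambda)$ for a chi-squared variable with $d$ degrees of freedom
and noncentrality $\Lambda$. For real $a\ge0$, let $\chi^2_{2a}$ be twice a gamma
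variable with shape $a$ and unit scale, with $\chi^2_0=0$. Chi-squared variables in
the same expression are independent given the data.

\begin{proposition}\label{p:deg}
Let the population depend on $n$, with $nV_0\to t\in[0,\infty)$. Every limit point
of $H_0$ is $0$ or $1/k$ for some integer $k\ge1$. The statements below about the
$\mathrm{TP}(\sigma,\vartheta)$ posterior hold in $\Pz$-probability, uniformly over
the parameters that satisfy \eqref{e:B} and allow at least $k_n$ species.
\begin{itemize}
\item[(i)] If $H_0\to0$, then $n(\hat S_n-S_0)$ converges in distribution to
$\N(0,4t)$, and the posterior law of $n(S-\hat S_n)+2(1-\sigma)$ converges weakly to
$\N(0,4t)$.
\item[(ii)] If $H_0\to1/k$, then
\[
Y_n=\sum_{j>k}n_j\qquad\text{and}\qquad
\Lambda_n=nk\sum_{j\le k}\Big(\frac{n_j}{n-Y_n}-\frac1k\Big)^2
\]
are bounded in probability. The distance between the posterior law of
$nk(1-1/k-S)$ and the law of
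\[
\chi^2_{k-1}(\Lambda_n)-\chi^2_{2a},\qquad a=Y_n+\vartheta+k\sigma,
\]
tends to zero. The distance is $\dK$ if $k\ge2$, and the L\'evy distance if $k=1$.
\end{itemize}
\end{proposition}

For a $B$-bounded mixture one averages these approximations over $\pi_n$. At a
fixed uniform population the conclusion holds almost surely and covers the SDM
prior as well.

\begin{corollary}\label{c:unif}
Let $p$ be uniform on a fixed number $k_0\ge2$ of species, so that $\Lambda_n$ is
Pearson's statistic. Under each of the six priors, the Kolmogorov distance between
the posterior law of $nk_0(S-\tilde S_n)$ and the law of
\[
\Lambda_n-\chi^2_{k_0-1}(\Lambda_n)+\chi^2_{2a}
\]
tends to zero $\Pz$-almost surely. Here $a=\theta+k_0\sigma$ for DP and PD,
$a=\theta(k^*-k_0)$ for SD and SDM, and $a=\theta(1-k_0/k^*)$ for DD and DDM, where
$k^*$ is the smallest richness $k\ge k_0$ with positive prior probability.
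\end{corollary}

This replaces the limit $\chi^2_{k_0-1}$ stated by \citet{BCO26}. The discrepancy is
visible in the means: by \eqref{e:mean}, under the SD prior with $k=k_0$, the
posterior mean of $nk_0(S-\tilde S_n)$ tends to $-(k_0-1)$. Apart from the sign,
their second-order expansion omits two terms of order $1/n$. One is the linear term
at the empirical frequencies, which produces the noncentrality. The same effect is
familiar from the bootstrap of degenerate $U$-statistics \citep{AG92}. The other is
the unseen mass, which produces $\chi^2_{2a}$.

\subsection{The symmetric Dirichlet mixture}

Under the SDM prior $\vartheta=K\theta\ge k_n\theta$, so the bias \eqref{e:mean} grows
with the observed richness. Put
\[
\omega_n=\E_{\pi_n}\big[1\wedge K/\sqrt n\,\big],\qquad \nu_n=\sum_j(1\wedge np_j).
\]
Part of the next result assumes that, for some integer $J\ge2$,
\begin{equation}\label{e:haz}
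\pi(k\le K\le Jk\mid K\ge k)\ge k^{-Jk}\qquad\text{for all large }k .
\end{equation}
This holds if $\pi(k)\ge k^{-Jk}$ for large $k$. It therefore covers Poisson, negative
binomial and polynomially decaying priors, including the SDM richness prior used
by \citet{BCO26}.

\begin{proposition}\label{p:sdm}
Fix an SDM prior and a non-uniform population. Let $d_n$ be either the Kolmogorov
or the total variation distance between $\Law_n$ and $\N(\hat S_n,4V_n/n)$. The
statements about $d_n$ hold $\Pz$-almost surely.
\begin{itemize}
\item[(i)] If $k_0<\infty$, then $d_n=O(n^{-1/2})$.
\item[(ii)] If $k_0=\infty$, then $d_n\asymp\omega_n$. The condition $j^2p_j\to0$ is
necessary both for $d_n\to0$ and for calibration. If $j^2p_j\to\infty$, then
$U_n\to0$ in probability, so the coverage of every equal-tailed credible interval of
fixed level tends to zero.
\item[(iii)] If $k_0=\infty$ and \eqref{e:haz} holds, then
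$d_n\asymp1\wedge\nu_n/\sqrt n$. In this case $d_n\to0$, calibration and
$j^2p_j\to0$ are equivalent.
\end{itemize}
\end{proposition}

At a fixed population $V_n\to V_0$ almost surely. Proposition~\ref{p:finite} and
Proposition~\ref{p:sdm}(i) therefore contain the almost sure normal limit of
\citet{BCO26} for all six priors, and strengthen it to total variation.

\section{Analysis of two families of populations}\label{s:ex}

\subsection{Power-law frequencies}
Let $p_j\propto j^{-\zeta}$ with $\zeta>1$, so that $\nu_n\asymp n^{1/\zeta}$. Under the
DDM, DP and PD priors the error has order $n^{-1/2}$ for every $\zeta$. Under an SDM
prior satisfying \eqref{e:haz} it has order $n^{1/\zeta-1/2}$ if $\zeta>2$. Under every
SDM prior, calibration fails at $\zeta=2$ and coverage tends to zero for $\zeta<2$.

\subsection{Many species of comparable frequency}
Let $k_0$ be even and depend on $n$. Give half of the species frequency $(1+h)/k_0$
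and the others $(1-h)/k_0$, with $h\in(0,1)$ fixed. Then $V_0=h^2(1-h^2)/k_0^2$. Under
a $B$-bounded prior the error has order $1\wedge k_0/\sqrt n$, and calibration holds
exactly when $k_0=o(\sqrt n)$. For comparison, the conditions of \citet{BG09} with
$k_0$ cells require $k_0=o(n^{1/4})$.

If $nV_0\to t\in(0,\infty)$, Proposition~\ref{p:deg}(i) shows that the equal-tailed
PD interval of level $1-\alpha$ has limiting coverage
\[
\Phi\Big(z_\alpha-\frac{1-\sigma}{\sqrt t}\Big)
-\Phi\Big(-z_\alpha-\frac{1-\sigma}{\sqrt t}\Big),
\qquad z_\alpha=\Phi^{-1}(1-\alpha/2),
\]
where $\Phi$ is the standard normal distribution function. The formula holds with
$\sigma=0$ for the DP prior, and also for the DD and DDM priors because
$\theta/K\le\theta/k_n\le\theta\tilde H_n\to0$. For these three priors a nominal $95\%$
interval has limiting coverage of about $83\%$ at $t=1$ and $48\%$ at $t=1/4$. If
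$t=0$, coverage tends to zero.

\section{Discussion}\label{s:disc}

For $B$-bounded priors, $nV_0$ acts as the effective sample size for inference on
the Gini--Simpson index. It determines the order of the normal approximation error
and decides whether credible intervals are calibrated. The six priors agree to
first order at fixed finite non-uniform populations, but they differ at uniform and
at heavy-tailed ones. The latter case gives a frequentist reason for the preference
of \citet{BCO26} for the dynamic specification. With any richness prior of
unbounded support, the DDM posterior is calibrated at every fixed non-uniform
population, and no SDM posterior has this property.

We have not optimized the constants. For the SDM prior, our lower bounds concern
fixed populations only. When the population varies with $n$,
Proposition~\ref{p:finite} still applies, but the two terms in \eqref{e:mean} may
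cancel, and we do not determine the exact order.

\appendix

\section{Preliminary results}

Throughout, $Z$ is a standard normal variable and $H=H(P)$. The positive constants
$c,C$ may change from line to line, and depend only on $B$ unless stated otherwise.

\subsection{Expansions and sampling estimates}

Let $w,v$ be probability vectors and $D=v-w$. Expanding the products gives
\begin{align}
V(v)&=V(w)+\ip{3w^2-4H(w)w}{D}+O\big((\|w\|+\|D\|)\|D\|^2\big),\label{e:V}\\
\Cov_v(z,v)&=\Cov_w(z,w)+\ip{2zw-H(w)z-2\ip zw w}{D}
+O\big(\|z\|\|D\|^2\big),\label{e:Cov}
\end{align}
with absolute constants. Indeed, the two remainders are
\begin{gather*}
\ip{3w+D}{D^2}-2H(w)\|D\|^2-\big(2\ip wD+\|D\|^2\big)^2,\\
\ip z{D^2}-\ip zv\|D\|^2-2\ip zD\ip wD .
\end{gather*}
Let $M(w)=\sum_jw_j(w_j-H(w))^3=\sum_jw_j^4-3H(w)\sum_jw_j^3+2H(w)^3$. Then
\begin{equation}\label{e:M}
|M(w)|\le V(w),\qquad \Cov_w(w^2,w)=M(w)+2H(w)V(w).
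\end{equation}
As in \eqref{e:V}, $M(v)=M(w)+\ip{\phi(w)}D+O(\|D\|^2)$, where $\phi$ is a cubic
polynomial with bounded coefficients and $\phi(0)=0$.

Call $z$ \emph{$L$-regular at $w$} if $z_j=\phi(w_j)$ for a function $\phi$ that is
$L$-Lipschitz on $[0,\|w\|]$ and vanishes at zero. Then $|z_j|\le Lw_j$, and
$\Var_v(z)\le L^2\Var_v(w)$ for every probability vector $v$.

Under $\Pz$ we have $\E_0\|u-p\|^2\le1/n$ and $\E_0\ip z{u-p}^2=\Var_p(z)/n$. The
expansions at $w=p$ thus give
\begin{equation}\label{e:samp}
\E_0|V_n-V_0|+\E_0|M(u)-M(p)|\le C\big(\sqrt{V_0/n}+1/n\big).
\end{equation}
If $X_i$ is the species of the $i$th observation, the Hoeffding decomposition of
$\hat H_n$ is
\begin{equation}\label{e:hoef}
n(\hat H_n-H_0)=2\sum_{i=1}^n(p_{X_i}-H_0)+R_n,\qquad
\E_0R_n^2\le\frac{2nH_0}{n-1}\le 4H_0 .
\end{equation}
The variables $p_{X_i}-H_0$ are centered, have variance $V_0$ and are bounded by
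$\|p\|$. By Lindeberg's theorem,
\begin{equation}\label{e:clt}
\frac{\hat S_n-S_0}{2\sqrt{V_0/n}}\xrightarrow{d}\N(0,1)
\qquad\text{whenever }nV_0\to\infty .
\end{equation}

\subsection{Posterior moments}

For a given sample and a TP posterior, put
\[
m=\E P,\qquad D=P-u,\qquad b=1+|\vartheta|\tilde H_n .
\]
The mean $\E H$ is the probability that the next two observations coincide. By the
predictive rule,
\[
A(A+1)\E H=\sum_{n_j>0}(n_j-\sigma)(n_j-\sigma+1)+(\vartheta+k_n\sigma)(1-\sigma)
=n(n-1)\hat H_n+(1-\sigma)(2n+\vartheta).
\]
This gives \eqref{e:mean}, since $A(A+1)-n(n-1)=(1+\vartheta)(2n+\vartheta)$.

\begin{lemma}\label{l:mom}
Let $\sigma\ge-B$ and let $z$ be $L$-regular at $u$. Then
\[
|\E H-\hat H_n|+\E\|D\|^2\le\frac{Cb}n,\qquad |\E\ip zD|\le\frac{CLb}n,\qquad
\Var\ip zP\le CL^2\Big(\frac{V_n}n+\frac b{n^2}\Big).
\]
\end{lemma}

\begin{proof}
For an observed species, $m_j-u_j=-(\sigma+\vartheta u_j)/A$. Together with
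$|z_j|\le Lu_j$ this gives the second bound. The first follows from it, from
\eqref{e:mean} and from
\begin{equation}\label{e:D}
\|D\|^2=H-\tilde H_n-2\ip uD .
\end{equation}
The Dirichlet covariance formula gives
$\Var\ip zP=\Var_m(z)/(A+1)\le L^2\Var_m(u)/n$. Finally
$\Var_m(u)=\ip{u^2}m-\ip um^2\le V_n+Cb/n$, by the second bound applied to $u^2$ and
to $u$.
\end{proof}

\subsection{Stein's equation}

For bounded continuous $g$, the equation $f'(x)-xf(x)=g(x)-\E g(Z)$ has a bounded
$C^1$ solution with $\|f'\|_\infty\le2\|g-\E g(Z)\|_\infty$. If $g$ is also smooth, then
so is $f$, and $\|f''\|_\infty\le2\|g'\|_\infty$ \citep[Lemma~2.4]{CGS11}. For $s>0$
and $F=(H-\E H)/s$, identity \eqref{e:k1} gives
\begin{equation}\label{e:stein}
\E g(F)-\E g(Z)=\E\big[(1-\tau/s^2)f'(F)\big].
\end{equation}
Taking the supremum over continuous $g$ with values in $[0,1]$, we get
\begin{equation}\label{e:tv}
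\dTV\big(\Law_n,\N(\E S,s^2)\big)\le2\,\E|\tau/s^2-1| .
\end{equation}
The same argument shows that $\dTV(\N(x,v),\N(x,v'))\le2|v/v'-1|$. We also use the
elementary bound $\dTV(\N(x,s^2),\N(x',s^2))\le|x-x'|/s$.

\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{p:kernel}}

First let $\sigma<0$ and $\vartheta=k|\sigma|$ with $k\ge k_n$, and let $f$ be a
polynomial. The posterior is Dirichlet with parameters $\alpha_j=nu_j-\sigma$,
$j\le k$, whose sum is $A$. For every polynomial $g$ on $\mathbb R^k$,
\begin{equation}\label{e:ibp}
\E[(AP_j-\alpha_j)g]=\E\Big[P_j\Big(\partial_jg-\sum_lP_l\partial_lg\Big)\Big].
\end{equation}
Indeed, for $g=\prod_lP_l^{r_l}$ of total degree $r$ we have
$\E[P_jg]=(\alpha_j+r_j)\E g/(A+r)$, so both sides equal
$(Ar_j-\alpha_jr)\E g/(A+r)$.

Take $g=f(H)$ in \eqref{e:ibp}, multiply by $z_j$ and sum over $j$. This proves
\eqref{e:k2}, here for all $z\in\mathbb R^k$. Taking instead $g=P_jf(H)$ and summing
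gives
\[
\E\big[\{(A+1)H-1-\ip\alpha P\}f(H)\big]=2\,\E[V(P)f'(H)].
\]
Add \eqref{e:k2} with $z=\alpha$ and note that $\Cov_P(\alpha,P)=n\Cov_P(u,P)$. We
obtain $\E[(H-h)f(H)]=\E[\tau f'(H)]$ for a constant $h$. The choice $f=1$ shows that
$h=\E H$.

To reach $\sigma\ge0$ we use the familiar device of continuation in the two
parameters. Fix the sample, the sequence $z$ and the polynomial $f$. Both identities
involve only expectations of finite products of observed-species frequencies and of
the power sums $\sum_jP_j^2$ and $\sum_jP_j^3$. Each such expectation is the
probability that, among finitely many future observations, certain ones belong to
given observed species and certain groups are tied. By the predictive rule it is a
polynomial in $(\sigma,\vartheta)$ divided by $A(A+1)\cdots(A+r-1)$ for some $r$. The
same expression is valid for $\sigma\ge0$ and for $\sigma<0$, since in the latter case
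any path that uses more than $k$ species contains the factor $\vartheta+k\sigma=0$.

After clearing denominators, the difference between the two sides of each identity is
thus a polynomial in $(\sigma,\vartheta)$. For each $\sigma<0$ it vanishes at the
infinitely many points $\vartheta=k|\sigma|$, $k\ge k_n$. Hence it vanishes identically.
Finally, polynomials are dense in $C^1[0,1]$. \qed

\subsection{Additional lemmas}

When $V_n>0$, we put
\[
s=2\sqrt{V_n/n},\qquad \varepsilon=(nV_n)^{-1/2},\qquad F=(H-\E H)/s .
\]

\begin{lemma}\label{l:lin}
Consider a TP posterior with $\sigma\ge-B$. Let $c_1=n/(A+1)$, $c_2=c_1n/A$ and
\[
z=c_1(3u^2-4\tilde H_nu)+c_2(2u^2-3\tilde H_nu).
\]
Then $z$ is $C\|u\|$-regular at $u$, and
\begin{equation}\label{e:lin}
\frac{n\tau}4=V_n+\frac12\ip z{P-m}+R,\qquad
\E|R|\le C\Big(\frac{\|u\|b}n+\E\|D\|^3\Big)\le\frac{Cb}n .
\end{equation}
Consequently, if $V_n>0$,
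\begin{equation}\label{e:cond}
\dTV\big(\Law_n,\N(\E S,s^2)\big)\le C(\varepsilon+b\varepsilon^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $0<c_i\le2$ and $|c_i-1|\le C(1+|\vartheta|)/n$. Regularity follows because
$\tilde H_n\le\|u\|$. By \eqref{e:V} and \eqref{e:Cov} at $w=u$,
\[
\frac{n\tau}2=c_1V(P)+c_2\Cov_P(u,P)
=(c_1+c_2)V_n+\ip zD+O\big((\|u\|+\|D\|)\|D\|^2\big).
\]
Since $V_n\le\sum_ju_j^3\le\|u\|\tilde H_n$, we get $|c_1+c_2-2|V_n\le C\|u\|b/n$.
Lemma~\ref{l:mom} gives the same bound for $|\ip z{m-u}|$ and for $\|u\|\E\|D\|^2$. As
$\|D\|\le\sqrt2$, this proves \eqref{e:lin}. Lemma~\ref{l:mom} also gives
$\E|\ip z{P-m}|\le C(\sqrt{V_n/n}+b/n)$, so \eqref{e:cond} follows from \eqref{e:tv}.
\end{proof}

The next lemma is a one-term Edgeworth expansion. Iterating a Stein identity and
testing against smooth functions to obtain matching lower bounds is an idea used on
Wiener space by \citet{NP15}.

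\begin{lemma}\label{l:edge}
Consider a TP posterior satisfying \eqref{e:B}, and suppose $\varepsilon\le1$. Let
$\kappa=\varepsilon\{5M(u)/V_n+3\tilde H_n\}$. For every $g\in C_c^\infty(\mathbb R)$,
\[
\Big|\E g(F)-\E g(Z)-\frac\kappa6\,\E g'''(Z)\Big|
\le C\varepsilon^2\big(\|g\|_\infty+\|g'\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Normalize so that $\|g\|_\infty+\|g'\|_\infty=1$, and let $f$ solve Stein's equation.
Here $b\le1+B$. Using in turn \eqref{e:stein}, \eqref{e:lin} and \eqref{e:k2}, with
$ns=2/\varepsilon$,
\begin{align*}
\E g(F)-\E g(Z)&=-\frac1{2V_n}\E\big[\ip z{P-m}f'(F)\big]+O(\varepsilon^2)\\
&=-\frac nA\,\frac{\varepsilon}{2V_n}\E\big[\Cov_P(z,P)f''(F)\big]+O(\varepsilon^2).
\end{align*}
The coefficient of $D$ in \eqref{e:Cov} is $C$-regular at $u$. By Lemma~\ref{l:mom},
\[
\E|\Cov_P(z,P)-\Cov_u(z,u)|\le C\big(\sqrt{V_n/n}+1/n\big)\le CV_n\varepsilon .
\]
By \eqref{e:M}, $\Cov_u(z,u)=5M(u)+3\tilde H_nV_n+O(V_n/n)$ and
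$|\kappa|\le8\varepsilon$. Also $n/A=1+O(1/n)$ and $1/n\le\varepsilon^2$. Hence
\[
\E g(F)-\E g(Z)=-\frac\kappa2\E f''(F)+O(\varepsilon^2)
=-\frac\kappa2\E f''(Z)+O(\varepsilon^2),
\]
where the last step uses \eqref{e:cond}. Finally, multiply Stein's equation by
$x^3-3x$ and integrate by parts against the normal density. This gives
$\E g'''(Z)=-3\E[(Z^2-1)f(Z)]=-3\E f''(Z)$.
\end{proof}

\begin{lemma}\label{l:rich}
Fix the population and the prior. The following hold $\Pz$-almost surely.
\begin{itemize}
\item[(i)] If $k_0<\infty$, then $\pi_n(k^*)\to1$ under the SDM and DDM priors, and
$\omega_n=O(n^{-1/2})$ under the SDM prior.
\item[(ii)] If $k_0=\infty$ and \eqref{e:haz} holds, then
$\omega_n\asymp1\wedge k_n/\sqrt n$ under the SDM prior.
\end{itemize}
\end{lemma}

\begin{proof}
Since $K\ge k_n$ a posteriori, $1\wedge k_n/\sqrt n\le\omega_n\le1$. We may therefore
assume that $k_n\le\sqrt n$ and that $n$ is large. Under the SDM prior,
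$\pi_n(k)\propto\pi(k)\ell(k)$ for $k\ge k_n$, where
$\ell(k)=\binom k{k_n}/(k\theta)_n$ and $(x)_n$ is the rising factorial. With $x=k+1$,
\begin{equation}\label{e:ratio}
\frac{\ell(k+1)}{\ell(k)}=\frac x{x-k_n}\prod_{i=0}^{n-1}
\Big(1-\frac\theta{x\theta+i}\Big)
\le\frac x{x-k_n}\Big(1+\frac n{x\theta}\Big)^{-\theta}.
\end{equation}
Let $k\ge2k_n$ and $y=2k_n/x\le1$. Then $x/(x-k_n)\le e^y$. By concavity, for large $n$,
\[
\log\Big(1+\frac n{x\theta}\Big)\ge y\log\Big(1+\frac n{2k_n\theta}\Big)
\ge\frac{2y}\theta .
\]
The ratio \eqref{e:ratio} is thus at most $(1+n/(x\theta))^{-\theta/2}$. So $\ell$
decreases on $k\ge2k_n$. Moreover, for any fixed integer $J'>J$ and large $n$, the ratio
is at most $n^{-\theta/5}$ when $2k_n\le k<J'k_n$. For $k_n\le k\le Jk_n$ we have
$\ell(k)\ge1/(Jk_n\theta)_n\ge2^{-Jk_n}\ell(Jk_n)$. Therefore
\[
\pi_n(K>J'k_n)\le\frac{\pi(K\ge k_n)}{\pi(k_n\le K\le Jk_n)}\;
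2^{Jk_n}\,n^{-\theta(J'-J)k_n/5}.
\]
Choose $J'$ with $\theta(J'-J)/5\ge J+1$. In case (ii), $k_n\to\infty$, and
\eqref{e:haz} with $2k_n\le n$ bounds the right-hand side by $n^{-k_n}$. In case (i),
$k_n=k_0$ eventually. Taking $J\ge2$ with $Jk_0\ge k^*$, the fraction is a finite
constant and the right-hand side is $O(1/n)$. In both cases
$\omega_n\le J'k_n/\sqrt n+O(1/n)$. In case (i) the ratio \eqref{e:ratio} also tends to
zero for each fixed $k\ge k_0$, so $\pi_n(k^*)\to1$.

Under the DDM prior, once $k_n=k_0$,
\[
\pi_n(k)\propto\pi(k)\,\frac{k!}{(k-k_0)!\,k^{k_0}}
\prod_{j\le k_0}(1+\theta/k)_{n_j-1},\qquad k\ge k_0 .
\]
The fraction is at most one and does not depend on $n$. The product decreases in $k$,
and the ratio of its values at $k^*+1$ and $k^*$ tends to zero. Hence
$\pi_n(k^*)\to1$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:finite}}

Condition on $(\sigma,\vartheta)$ and suppose that $b\varepsilon\le1$, so that
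$\varepsilon\le1$. The bound \eqref{e:cond} is then at most $Cb\varepsilon$. By
Lemma~\ref{l:mom}, moving the center from $\E S$ to $\hat S_n$ or $\tilde S_n$ costs at
most $Cb/(ns)\le Cb\varepsilon$. Since $\dTV\le1$, the conditional distance is always at
most $C(1\wedge b\varepsilon)$. Now average over $\pi_n$ and use the convexity of $\dTV$.
\qed

\subsection{Proof of Proposition~\ref{p:deg}}\label{a:deg}

We prove this result before Proposition~\ref{p:main}, which depends on it.

\emph{Limit points of $H_0$.} Suppose $H_0\to h>0$, and let
$I=\{j:|p_j-H_0|\le H_0/2\}$. Since $V_0=\sum_jp_j(p_j-H_0)^2$,
\[
q:=\sum_{j\notin I}p_j\le\frac{4V_0}{H_0^2}=O(1/n),\qquad
\sum_{j\in I}(p_j-H_0)^2\le\frac{2V_0}{H_0}=O(1/n).
\]
As $|I|\le2/H_0$, it follows that $|I|H_0=1+O(n^{-1/2})$. So $h=1/k$ for an integer $k$,
eventually $I=\{1,\dots,k\}$, and $p_j=1/k+O(n^{-1/2})$ for $j\le k$. Furthermore
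\begin{equation}\label{e:near}
\E_0Y_n=nq=O(1),\qquad
H_0-\frac1k=\sum_{j\le k}\Big(p_j-\frac1k\Big)^2-\frac{2q}k+O(q^2)=O(1/n).
\end{equation}
In particular $Y_n$, $\sqrt n(u_j-1/k)$ for $j\le k$, and $\Lambda_n$ are bounded in
probability.

\emph{Part (i).} The limit of $n(\hat S_n-S_0)$ follows from \eqref{e:hoef} and
Lindeberg's theorem, because $\|p\|\to0$. Also $\E_0\tilde H_n\le H_0+1/n\to0$. Apply
\eqref{e:V} with $w=p$ and $v=u$. The coefficient of $u-p$ is $10\|p\|$-regular at $p$,
so $n$ times the linear term has variance at most $100H_0nV_0\to0$. The remainder is
$o_P(1/n)$. Hence $nV_n\to t$ in probability.

It now suffices to treat deterministic sequences of samples with $\|u\|\to0$ and
$nV_n\to t$, together with arbitrary parameters satisfying \eqref{e:B}. By \eqref{e:k1}
and \eqref{e:lin}, $\Var H=\E\tau=O(n^{-2})$. By Lemma~\ref{l:mom},
$\Var\ip uP=O(n^{-2})$ and $\E\|D\|^2=O(1/n)$. Then \eqref{e:D} gives
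$\E\|D\|^4=O(n^{-2})$, so that $\E\|D\|^3=O(n^{-3/2})$. Returning to \eqref{e:lin} and
Lemma~\ref{l:mom},
\[
\E|n^2\tau-4nV_n|=O\big(\|u\|+n^{-1/2}\big)\to0 .
\]
Thus $n(S-\E S)$ converges weakly to $\N(0,4t)$, by \eqref{e:tv} if $t>0$ and by
Chebyshev's inequality if $t=0$. By \eqref{e:mean},
$n(\E S-\hat S_n)+2(1-\sigma)\to0$.

\emph{Part (ii).} It suffices to treat deterministic sequences of samples with $Y_n$
bounded and $u_j\to1/k$ for $j\le k$, together with arbitrary parameters satisfying
\eqref{e:B}. We do not assume that $\Lambda_n$ is bounded, but we do have
$\Lambda_n=o(n)$. By passing to subsequences we may assume that $a\to a_\infty$.

Let $\eta=1-\sum_{j\le k}P_j$ and $\xi_j=P_j/(1-\eta)$ for $j\le k$. A posteriori
$\eta\sim\mathrm{Beta}(a,A-a)$, independently of
$\xi\sim\mathrm{Dir}(n_1-\sigma,\dots,n_k-\sigma)$. Define vectors in the hyperplane
$\{x\in\mathbb R^k:\sum_jx_j=0\}$ by
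\[
\Delta_{n,j}=\sqrt{nk}\Big(\frac{n_j}{n-Y_n}-\frac1k\Big),\qquad
W_{n,j}=\sqrt{nk}\Big(\xi_j-\frac{n_j}{n-Y_n}\Big).
\]
Then $\|\Delta_n\|^2=\Lambda_n$. By the gamma representation of the Dirichlet law and the
central limit theorem, $(W_n,2n\eta)$ converges in law to $(W,\chi^2_{2a_\infty})$, where
$W$ is standard normal on the hyperplane and the two components are independent. Since
$H=(1-\eta)^2\|\xi\|^2+O(\eta^2)$ and $k\|\xi\|^2=1+\|\Delta_n+W_n\|^2/n$,
\[
nk(1-1/k-S)=n(kH-1)=\|\Delta_n+W_n\|^2-2n\eta+o(1)
\]
in posterior probability. This settles the case $k=1$.

For $k\ge2$, put $\lambda_n=1/(1+\|\Delta_n\|)$. Along a further subsequence
$\lambda_n\to\lambda$ and $\lambda_n\Delta_n\to d$, with $\lambda+\|d\|=1$. Both
\[
\lambda_n\{n(kH-1)-\Lambda_n\}\qquad\text{and}\qquad
\lambda_n\{\|\Delta_n+W\|^2-\chi^2_{2a}-\Lambda_n\}
\]
converge in law to $\lambda(\|W\|^2-\chi^2_{2a_\infty})+2\ip dW$. This variable has a
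continuous distribution function, so the Kolmogorov distance between the two laws tends
to zero. That distance is unchanged by a common affine map, and
$\|\Delta_n+W\|^2\sim\chi^2_{k-1}(\Lambda_n)$. \qed

\subsection{Proof of Corollary~\ref{c:unif}}

By Lemma~\ref{l:rich}(i), the two mixtures may be replaced by their components with
$K=k^*$. Here $Y_n=0$ and $u_j\to1/k_0$ almost surely, so the argument for deterministic
sequences in Section~\ref{a:deg} applies, with $a=\vartheta+k_0\sigma$. It remains to note
that $nk_0(1-1/k_0-\tilde S_n)=\Lambda_n$. \qed

\subsection{Proof of Proposition~\ref{p:main}}

When $V_0>0$, put $\delta=(nV_0)^{-1/2}$ and $s_0=2\sqrt{V_0/n}$, and abbreviate
$\dK(\Law_n,\mathcal G_n)$ to $\dK$.

\medskip\noindent\emph{Step 1: the upper bound, and sufficiency in (ii).}
We may assume $\delta\le1$. By \eqref{e:samp}, $\E_0|V_n/V_0-1|\le C\delta$, so
$\Pz(V_n<V_0/2)\le C\delta$. When $V_n\ge V_0/2$, Proposition~\ref{p:finite} gives
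\[
\dTV(\Law_n,\mathcal G_n)\le C\delta+2|V_n/V_0-1| .
\]
Taking expectations proves the upper bound. If $\delta\to0$, it follows that
$U_n=\Phi((S_0-\hat S_n)/s_0)+o_P(1)$, and \eqref{e:clt} gives calibration.

\medskip
Suppose now that the lower bound in (i) fails. Then there is a sequence of sample
sizes, populations and $B$-bounded priors along which
\begin{equation}\label{e:contra}
\E_0\dK=o(1\wedge\delta).
\end{equation}
After passing to a subsequence, one of three cases holds: $\delta\to0$; or $n\to\infty$
and $nV_0\to t<\infty$; or $n$ is constant. Steps 2--4 exclude them in turn. Step~3 also
shows, without using \eqref{e:contra}, that calibration fails in the second case. This
proves necessity in (ii).

\medskip\noindent\emph{Step 2: $\delta\to0$.}
Let $\rho=\sqrt{V_n/V_0}$ and $\gamma=M(p)/V_0\in[-1,1]$. By \eqref{e:samp},
\begin{equation}\label{e:kap}
\rho=1+O_P(\delta),\qquad \varepsilon=\delta/\rho,\qquad
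\kappa/\delta=5\gamma+3H_0+o_P(1).
\end{equation}
Given $(\sigma,\vartheta)$, we have $(\hat S_n-S)/s_0=\rho F+\beta$, where by \eqref{e:mean}
\begin{equation}\label{e:beta}
\beta=\delta\big\{1-\sigma-(1+\vartheta)\hat H_n+O(1/n)\big\}.
\end{equation}
Fix $g\in C_c^\infty(\mathbb R)$. Apply Lemma~\ref{l:edge} to $x\mapsto g(\rho x+\beta)$,
and expand in $\beta$ and $\rho-1$ using $\E[Zg'(Z)]=\E g''(Z)$. All errors are uniform
in $(\sigma,\vartheta)$. Averaging over $\pi_n$, with $\bar\beta=\E_{\pi_n}\beta$, we obtain
\[
\int g\Big(\frac{\hat S_n-x}{s_0}\Big)(\Law_n-\mathcal G_n)(\mathrm dx)
=\bar\beta\,\E g'(Z)+(\rho-1)\E g''(Z)+\frac\kappa6\E g'''(Z)+O_P(\delta^2).
\]
The left-hand side is at most $\|g'\|_{L^1}\dK=o_P(\delta)$ in absolute value. The three
functionals of $g$ on the right are Gaussian integrals of $g$ against distinct Hermite
polynomials, so they are linearly independent on $C_c^\infty(\mathbb R)$. Choosing $g$ so
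that exactly one of them is nonzero, we conclude that
\[
\kappa=o_P(\delta),\qquad \rho-1=o_P(\delta),\qquad \bar\beta=o_P(\delta).
\]

The first relation and \eqref{e:kap} give $5\gamma+3H_0\to0$. For the second, let
$y=3p^2-4H_0p$. By \eqref{e:V},
\[
(\rho^2-1)/\delta=\sqrt{n/V_0}\,\ip y{u-p}+O_P(\delta).
\]
The first term on the right is a sum of $n$ independent centered variables, each
bounded by $C\delta$. By Lindeberg's theorem it can tend to zero in probability only if
its variance does. By the Cauchy--Schwarz inequality and \eqref{e:M}, this variance is
\[
\frac{\Var_p(y)}{V_0}\ge\frac{\Cov_p(y,p)^2}{V_0^2}=(3\gamma+2H_0)^2 .
\]
Thus $3\gamma+2H_0\to0$, and so
\[
H_0=5(3\gamma+2H_0)-3(5\gamma+3H_0)\to0 .
\]
Then $\hat H_n=o_P(1)$, and \eqref{e:beta} gives $\bar\beta/\delta\ge1/B-o_P(1)$. This
contradicts the third relation.

\medskip\noindent\emph{Step 3: $n\to\infty$ and $nV_0\to t<\infty$.}
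By Proposition~\ref{p:deg}, we may assume that $H_0$ tends to $0$, to $1$, or to $1/k$ with
$k\ge2$. In each case we show that $\dK$ does not tend to zero in probability and that
$U_n$ is not asymptotically uniform. The claims about $U_n$ allow $V_0=0$.

Suppose $H_0\to0$. If $t=0$, Proposition~\ref{p:deg}(i) and $1-\sigma\ge1/B$ show that both
$\Pi_n(S\le\hat S_n)$ and $U_n$ tend to one in probability. If $t>0$, they give
\[
\Pi_n(S\le\hat S_n)\ge\Phi\Big(\frac1{B\sqrt t}\Big)-o_P(1),\qquad
U_n\ge\Phi\Big(\frac{n(S_0-\hat S_n)}{2\sqrt t}+\frac1{B\sqrt t}\Big)-o_P(1).
\]
Since $\mathcal G_n$ has median $\hat S_n$, the distance $\dK$ stays away from zero. Also
$\liminf\E_0U_n>1/2$, which rules out calibration.

Suppose $H_0\to1$. By \eqref{e:near}, the event $\{Y_n=0\}$ has probability $(1-q)^n$,
which is bounded away from zero. On this event $\hat S_n=0$, so $\mathcal G_n$ puts mass
$1/2$ on the negative half-line and $\dK\ge1/2$. Moreover $U_n$ is constant on this
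event, so it cannot converge to a continuous law.

Suppose $H_0\to1/k$ with $k\ge2$. The variable $\chi^2_{k-1}(\Lambda)$ stochastically
dominates $\chi^2_1$, and $\Pr(\chi^2_1\ge x)\ge ce^{-x}$ for $x\ge0$. Also
$\E\exp(-\chi^2_{2a})=3^{-a}$ and $a\le Y_n+B+k$. Proposition~\ref{p:deg}(ii) therefore
gives a constant $c'=c'(B,k)>0$ such that, for each $x\ge0$,
\begin{equation}\label{e:tail}
\Pi_n\big(n(kH-1)\ge x\big)\ge c'e^{-x}3^{-Y_n}-o_P(1).
\end{equation}
If $S=1-H$ had law $\mathcal G_n$, then $n(kH-1)$ would be normal with variance
$4k^2nV_0=O(1)$ and mean $n(k\hat H_n-1)$. This mean is $O_P(1)$ by \eqref{e:hoef} and
\eqref{e:near}. On an event of probability at least $1/2$, both the mean and $Y_n$ are
bounded by a constant. On that event, for a large fixed $x$, the quantity
$c'e^{-x}3^{-Y_n}$ exceeds the normal tail by a positive constant. So $\dK$ does not tend
to zero in probability.

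Next, by \eqref{e:near} there is a fixed $x\ge0$ with $n(kH_0-1)\le x$. Then
\eqref{e:tail} gives $U_n\ge2c''3^{-Y_n}-o_P(1)$ for some $c''>0$. The variable $Y_n$ is
binomial with mean bounded by some $\mu$. Hence, for every integer $r\ge1$,
\[
\limsup\Pz(U_n\le c''3^{-r})\le\limsup\Pz(Y_n\ge r)\le\mu^r/r! .
\]
For large $r$ this is smaller than $c''3^{-r}$, so $U_n$ is not asymptotically uniform.

\medskip\noindent\emph{Step 4: $n$ is constant.}
Since $S\ge0$ and $\hat S_n\le1$, we have $\dK\ge\Phi(-1/s_0)$. So \eqref{e:contra} forces
$s_0\to0$. For samples with $k_n=1$ we have $\dK\ge1/2$, as above. For all other samples
$\hat S_n\ge2/n$, so $\mathcal G_n$ gives $(-\infty,1/n]$ mass at most
$\Phi(-1/(ns_0))\to0$. For such samples, given $(\sigma,\vartheta)$, the frequency $P_j$ of
an observed species has the law $\mathrm{Beta}(n_j-\sigma,\,n-n_j+\vartheta+\sigma)$, with
both parameters in $[1/B,n+B]$. Consequently
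\[
\Pi_n(S\le1/n)\ge\Pi_n\big(P_j\ge1-1/(2n)\big)\ge c(n,B)>0 .
\]
Thus $\dK$ is eventually bounded away from zero uniformly over all samples, which
contradicts \eqref{e:contra}. \qed

\subsection{Proof of Proposition~\ref{p:sdm}}

Here constants may depend on $p$ and $\theta$. Almost surely $\|u-p\|\to0$, so
$V_n\to V_0>0$ and $\hat H_n\to H_0>0$. Proposition~\ref{p:finite} gives
$d_n\le C\omega_n$ for large $n$. Part (i) now follows from Lemma~\ref{l:rich}(i).

Let $k_0=\infty$, so that $k_n\to\infty$. By \eqref{e:mean}, for large $n$ and all
$K\ge k_n$,
\[
\E[S\mid K]-\hat S_n\ge\frac{K\theta H_0/2}{n+K\theta}\ge c\Big(1\wedge\frac Kn\Big).
\]
For $K\le n^{3/4}$ we combine this with \eqref{e:cond}, where $b\le1+K\theta$. For larger
$K$ we use Chebyshev's inequality and $\Var(S\mid K)=\E[\tau\mid K]\le6/n$. For all
$x\le n^{1/8}$ this yields
\begin{equation}\label{e:one}
\Pi_n(S\le\hat S_n+xs\mid K)\le
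\begin{cases}
\Phi(x-cK/\sqrt n)+C(n^{-1/2}+K/n), & k_n\le K\le n^{3/4},\\
Cn^{-1/2}, & K>n^{3/4}.
\end{cases}
\end{equation}
Uniformly over $k_n\le K\le n^{3/4}$ we have $n^{-1/2}+K/n=o(1\wedge K/\sqrt n)$. Taking
$x=0$, we find that for large $n$ and all $K\ge k_n$,
\[
\tfrac12-\Pi_n(S\le\hat S_n\mid K)\ge c\,(1\wedge K/\sqrt n).
\]
Averaging over $\pi_n$ gives $d_n\ge c\,\omega_n$. Hence
$d_n\asymp\omega_n\ge1\wedge k_n/\sqrt n$. Next take $x=x_n=(S_0-\hat S_n)/s$, which is
asymptotically standard normal by \eqref{e:clt}. Then \eqref{e:one} gives
\begin{equation}\label{e:U}
U_n\le\Phi(x_n-ck_n/\sqrt n)+o_P(1).
\end{equation}

For every infinite population, $k_n/\E_0k_n\to1$ almost surely
\citep[Theorem~8]{Kar67}. Since $\E_0k_n=\sum_j\{1-(1-p_j)^n\}$, it follows that
$k_n\asymp\nu_n$, with nonrandom constants. We use three facts about $\nu_n$.
\begin{itemize}
\item If $j^2p_j\to0$, then for each $h>0$ we have
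$\nu_n\le O(1)+\sum_j(1\wedge nh^2/j^2)\le O(1)+2h\sqrt n$. So $\nu_n/\sqrt n\to0$.
\item For $n=\lceil1/p_j\rceil$ we have $\nu_n\ge j$, and thus
$\nu_n/\sqrt n\ge j\sqrt{p_j/2}$. So $\limsup\nu_n/\sqrt n>0$ unless $j^2p_j\to0$.
\item If $j^2p_j\to\infty$, then for each $h>0$ and large $n$ we have $np_j\ge1$ at
$j=\lceil h\sqrt n\rceil$. So $\nu_n/\sqrt n\to\infty$.
\end{itemize}
If $j^2p_j$ does not tend to zero, the second fact gives a subsequence along which $d_n$
stays away from zero and, by \eqref{e:U}, $\limsup\E_0U_n<1/2$. If $j^2p_j\to\infty$, the
third fact and \eqref{e:U} give $U_n\to0$ in probability. This proves (ii).

Under \eqref{e:haz}, Lemma~\ref{l:rich}(ii) gives $d_n\asymp1\wedge\nu_n/\sqrt n$. If
$j^2p_j\to0$, this tends to zero by the first fact. Then $U_n=\Phi(x_n)+o_P(1)$, and the
posterior is calibrated. Together with (ii), this proves (iii). \qed

\end{document}
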